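# The Triangle-Densest-k-Subgraph Problem: Short Proofs of Hardness and of the Lovász Extension Formula

Claude

*Autonomous unpublished manuscript*

## Abstract

The triangle-densest-k-subgraph problem (TDkS) asks for k vertices of a graph that induce as many triangles as possible. Konar and Sidiropoulos showed that, under the Exponential Time Hypothesis (ETH), it cannot be approximated efficiently within an almost-polynomial factor. Their result rests on Manurangsi's theorem for the edge version (DkS). We prove both theorems directly from the PCP theorem, using two short lemmas. The first says that any half of the literals of a far-from-satisfiable formula contains few admissible partial assignments. The second converts this into a density bound by sampling one random star. The reduction is unconditional, so it also applies under hypotheses weaker than ETH. We close with a direct derivation of the Lovász extension of the TDkS objective.

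## Introduction

Triangles are a natural measure of how close a subgraph is to a clique. With this motivation, Konar and Sidiropoulos (2022) introduced TDkS, established its hardness, and designed a convex relaxation for it. Their main hardness result (their Theorem 2) states that ETH excludes polynomial-time approximation within $\alpha(n)^{3/2}$, where $\alpha(n)=n^{1/(\log\log n)^c}$ and $c$ is a universal constant.

Most of the difficulty of that result lies in their Lemma 1, which quotes the $\alpha(n)$-hardness of DkS from (Manurangsi 2017). A simpler proof therefore has to replace the proof of that lemma as well. Our contributions are as follows.

• **Hardness:** We prove the TDkS and DkS theorems together, without invoking any earlier result on dense subgraphs. We import only the PCP theorem and the clause form of ETH, both of which the existing proof also imports. Table 1 compares the two arguments.

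• **No loss in parameters:** An optional refinement recovers Manurangsi's quantitative density bound and the exponent $3/2$ relating edges to triangles.

• **Lovász extension:** We derive the other principal result of Konar and Sidiropoulos, the closed form in their Theorem 4, from its definition in a few lines.

| Step | Existing proof | This proof |
|---|---|---|
| Object counted | Bicliques, through a counting lemma | Stars, through Jensen's inequality |
| Structure of the formula | Two sets of literals, three types of variables, three cases | One set of literals, one maximal packing |
| Sampling | Products of binomial coefficients and a birthday bound for fixed-size subsets | Independent coin flips |
| From edges to triangles | A separate derivation | Triangle density is at most edge density |

Table 1: The steps that follow the PCP theorem.

Much of our argument is borrowed. The graph is that of (Manurangsi 2017), which is related to an earlier construction of (Braverman et al. 2017). Manurangsi's analysis also takes unions of literals and packs disjoint forbidden sets. The star argument is the one used by Alon and Frankl (1985) to bound the number of disjoint pairs in a set family. What we add is Lemma 1, a single statement about an arbitrary half of the literals. It replaces the case analysis and lets the Alon–Frankl argument apply directly. For recent work on the soundness of related graphs, see (Popa 2026).

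Recent preprints announce a refutation of ETH (OpenAI 2026; Anthropic 2026), which would make every implication from ETH vacuously true. We make no use of them. We prove the underlying reduction, and it retains its force under the weaker Almost-ETH proposed in (Manurangsi 2026).

## Primer on Gap Satisfiability

Logarithms are to base 2. A *formula* is a CNF with one to three literals per clause. By the sparsification lemma (Impagliazzo, Paturi, and Zane 2001), ETH implies that satisfiability of formulas with $m$ clauses cannot be decided in time $2^{o(m)}$. We use the PCP theorem in the same form as (Manurangsi 2026, Theorem 6).

**PCP Theorem** (Dinur 2007). *There are positive integers $a,d$, a constant $\epsilon_0\in(0,1)$, and a polynomial-time map from formulas $\psi$ with $m$ clauses to formulas $\phi$ with $m'=O(m\log^a m)$ clauses, with the following properties. Each variable of $\phi$ occurs in at most $d$ clauses. If $\psi$ is satisfiable, so is $\phi$. Otherwise, every assignment falsifies at least $\epsilon_0m'$ clauses of $\phi$.*

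Let $r\le 3m'$ be the number of variables occurring in $\phi$, and let $\mathcal L$ be the set of their $2r$ literals. For $A\subseteq\mathcal L$, write $\neg A$ for the set of negations of its members. A *conflict* is either a pair $\{y,\neg y\}$ or the set $\neg C$ for a clause $C$, so it has at most three literals. A set of literals is *clean* if it contains no conflict. In other words, it is a partial assignment that falsifies no clause.

Put $\epsilon:=\epsilon_0/(3d)$. If $\psi$ is unsatisfiable, then

$$\text{every clean set has at most }(1-\epsilon)r\text{ literals.}\tag{1}$$

Indeed, extend a clean set of $r-s$ literals to a full assignment. Each falsified clause involves one of the $s$ newly assigned variables, so $ds\ge\epsilon_0m'\ge\epsilon_0r/3$.

## Problem Statement

Let $\mathcal G=(\mathcal V,\mathcal E)$ have $n$ vertices, and let $4\le k<n$. For $\mathcal S\subseteq\mathcal V$, let $\rho_2(\mathcal S)$ be the fraction of its pairs that are edges, and $\rho_3(\mathcal S)$ the fraction of its triples that are triangles. DkS and TDkS maximize $\rho_2$ and $\rho_3$, respectively, over sets of size $k$. TDkS also allows positive triangle weights, but unit weights suffice for hardness. A random ordered triple of distinct vertices can be a triangle only if its first two vertices are adjacent, so

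$$\rho_3(\mathcal S)\le\rho_2(\mathcal S).\tag{2}$$

An algorithm approximates within a factor $\beta$ if it returns a value between $\mathrm{OPT}/\beta$ and $\mathrm{OPT}$. The next statement contains both Lemma 1 and Theorem 2 of (Konar and Sidiropoulos 2022), with a common constant.

**Theorem 1.** *There is a universal constant $c>0$ such that, with $\alpha(n):=n^{1/(\log\log n)^c}$, the following holds. Assuming ETH, no polynomial-time algorithm approximates TDkS within $\alpha(n)^{3/2}$, and none approximates DkS within $\alpha(n)$.*

## The Reduction

Fix an integer $1\le\ell\le r/2$, and put $p:=\ell/r$. The vertices of $\mathcal G$ are the $\ell$-subsets of $\mathcal L$. Distinct vertices $u,v$ are adjacent if $u\cup v$ is clean. Thus $n=\binom{2r}{\ell}$, and we set $k:=\binom r\ell$.

If $\phi$ is satisfiable, the $\ell$-subsets of a satisfying assignment form a $k$-clique. To treat the other case, define

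$$h:=\epsilon p^3r/3-\log(r+1),$$

and note that $h\le r$.

**Lemma 1.** *If (1) holds, every set $A$ of at most $r$ literals has at most $2^{-h}k$ clean $\ell$-subsets.*

*Proof.* Enlarge $A$ so that $|A|=r$. Take a maximal family of pairwise disjoint conflicts inside $A$, and let $s$ be their number. Deleting them leaves a clean set of at least $r-3s$ literals, so $s\ge\epsilon r/3$ by (1).

Form $R\subseteq A$ by keeping each literal independently with probability $p$. Since the $s$ conflicts are disjoint,

$$\Pr[R\text{ is clean}]\le(1-p^3)^s\le2^{-\epsilon p^3r/3}.$$

The binomial variable $|R|$ has mode $pr=\ell$, so $\Pr[|R|=\ell]\ge1/(r+1)$. Conditioned on this event, $R$ is uniform among the $k$ subsets of $A$ of size $\ell$. Hence the clean fraction is at most $(r+1)2^{-\epsilon p^3r/3}=2^{-h}$. ∎

In any star of $\mathcal G$, either the leaves together use at most half of the literals, or they exclude more than half of the literals from the center. Lemma 1 makes both outcomes unlikely.

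**Lemma 2.** *If (1) holds and $h\ge2$, every set $\mathcal S$ of $k$ vertices satisfies $\rho_2(\mathcal S)\le2^{1-h^2/(8r)}$.*

*Proof.* Let $q:=\lceil2r/h\rceil+1\le4r/h$. Draw $v,u_1,\dots,u_q$ independently and uniformly from $\mathcal S$, and let $E$ be the event that $v$ is adjacent to every $u_i$. The average degree within $\mathcal S$ is $(k-1)\rho_2(\mathcal S)$, so Jensen's inequality gives

$$\Pr[E]=\mathbb E\big[(\deg_{\mathcal S}(v)/k)^q\big]\ge(\rho_2(\mathcal S)/2)^q.$$

Put $U:=u_1\cup\dots\cup u_q$. On $E$, each $u_i$ is a clean subset of $U$, and $v$ is a clean subset of $\mathcal L\setminus\neg U$.

For a fixed set $A$ of at most $r$ literals, Lemma 1 shows that all the $u_i$ are clean subsets of $A$ with probability at most $2^{-hq}$. There are at most $2^{2r}$ such sets, so

$$\Pr[E\text{ and }|U|\le r]\le2^{2r-hq}\le2^{-h}.$$

For fixed $u_1,\dots,u_q$ with $|U|>r$, the set $\mathcal L\setminus\neg U$ has fewer than $r$ literals. Applying Lemma 1 to it gives

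$$\Pr[E\text{ and }|U|>r]\le2^{-h}.$$

Therefore $(\rho_2(\mathcal S)/2)^q\le2^{1-h}\le2^{-h/2}$. Take $q$-th roots and use $q\le4r/h$. ∎

*Proof of Theorem 1.* Put $b:=a+2$ and $c:=6b+1$. Given $\psi$, construct $\phi$, and then $\mathcal G$ with $\ell:=\lceil r/\lceil\log r\rceil^b\rceil$. We may assume that $r$ is large, since otherwise $\phi$ can be solved by exhaustive search. As $r=O(m\log^am)$, we have

$$\log n\le\ell\log(2r)=O(r/\log^{a+1}r)=O(m/\log m).$$

So building $\mathcal G$ and running a polynomial-time algorithm on it takes time $2^{o(m)}$.

From $2^\ell\le n\le4^r$ we get $\log n\le2r$ and $\log\log n\ge\frac12\log r$. Also $h=\Omega(r/\log^{3b}r)$. Consequently,

$$\log\alpha(n)=O\!\left(\frac r{\log^{6b+1}r}\right),\qquad\frac{h^2}{8r}=\Omega\!\left(\frac r{\log^{6b}r}\right).$$

If $\psi$ is unsatisfiable, (2) and Lemma 2 now give $\rho_3(\mathcal S)\le\rho_2(\mathcal S)<\alpha(n)^{-3/2}$ for every $k$-set $\mathcal S$. If $\psi$ is satisfiable, both optima equal 1. Either approximation algorithm would therefore decide $\psi$ in time $2^{o(m)}$, contradicting ETH. ∎

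## Extensions

The proof of Theorem 1 is complete, and nothing in this section is needed for it.

### A weaker hypothesis

In its clause form, Almost-ETH asserts that for no constant $\delta>0$ can satisfiability be decided in time $O(2^{m^{1-\delta}})$ (Manurangsi 2026, Hypothesis 3 and Lemma 4). Changing $\ell$ reproves the main theorem of that paper and gives its analogue for triangles.

**Corollary 1.** *Assuming Almost-ETH, for every constant $\gamma\in(0,1)$, neither TDkS nor DkS can be approximated in polynomial time within $2^{(\log n)^{1-\gamma}}$.*

*Proof.* Decreasing $\gamma$ if necessary, assume that it is rational, and take $\ell:=\lceil r^{1-\gamma/7}\rceil$. Then $\log n=o(m^{1-\gamma/8})$. Moreover $h^2/(8r)=\Omega(r^{1-6\gamma/7})$, whereas $(\log n)^{1-\gamma}\le(2r)^{1-\gamma}$. Conclude as in Theorem 1. ∎

### Matching the earlier parameters

Lemma 2 has an exponent of order $\ell^6/r^5$, while (Manurangsi 2026, Theorem 7) has one of order $\ell^4/r^3$. In Theorem 1 this affects only the value of $c$, which the earlier statements also leave unspecified. Even this difference can be removed.

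**Proposition 1.** *Suppose that (1) holds and $h':=\epsilon p^2r/6-\log(r+1)\ge2$. Then every $k$-set $\mathcal S$ satisfies*

$$\rho_3(\mathcal S)^{2/3}\le\rho_2(\mathcal S)\le2^{1-h'^2/(12r)}.$$

*The last bound is $2^{-\Omega(\ell^4/r^3)}$ once $\ell$ exceeds a large constant times $r^{3/4}$.*

*Proof.* For $A,B\subseteq\mathcal L$ with $B\cap\neg A=\emptyset$, let $K(A,B)$ consist of the clean $\ell$-subsets of $A$ that stay clean when any one literal of $B$ is added. We claim that $|K(A,B)|\le2^{-h'}k$ whenever $|A|\le|B|$.

Since $|A|+|B|\le2r$, there is a set $A'\supseteq A$ of $r$ literals. Call a subset of $A'$ of size one or two *blocked* if no member of $K(A,B)$ contains it. Delete a maximal disjoint family of $s$ blocked sets from $A'$, leaving a set $I$. Any one or two literals of $I$ lie in a member of $K(A,B)$. It follows that $I\subseteq A$, that $I\cap\neg I=\emptyset$, and that $I\cap B$ is clean. Both $I$ and $B$ lie in $\mathcal L\setminus\neg I$, and $|B|\ge|I|$. Hence

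$$(1-\epsilon)r\ge|I\cap B|\ge3|I|-2r\ge r-6s.$$

So $s\ge\epsilon r/6$. The sampling step of Lemma 1, with $p^2$ in place of $p^3$, proves the claim.

Now repeat the proof of Lemma 2 with $q:=\lceil4r/h'\rceil+1\le6r/h'$. Let $B$ be the union of all common neighbors of $u_1,\dots,u_q$, which does not depend on $v$. On $E$, we have $B\cap\neg U=\emptyset$, each $u_i\in K(U,B)$, and $v\in K(B,U)$. The case $|U|\le|B|$ contributes at most $2^{4r-h'q}\le2^{-h'}$, by a union bound over pairs of sets. The other case contributes at most $2^{-h'}$, by conditioning on the $u_i$. The bound on $\rho_2$ follows as before.

The remaining inequality is due to (Rivin 2002). We derive it from the two local estimates used there and in (Keevash 2008). For $v\in\mathcal S$, put $d_v:=\deg_{\mathcal S}(v)/(k-1)$, and let $\tau_v$ be the fraction of pairs in $\mathcal S\setminus\{v\}$ that form a triangle with $v$. Then $\tau_v\le d_v^2\le d_v$ and $\tau_v\le\rho_2(\mathcal S\setminus\{v\})$. As $\rho_2(\mathcal S)$ is a weighted average of $d_v$ and $\rho_2(\mathcal S\setminus\{v\})$, we get $\tau_v\le\rho_2(\mathcal S)$. Thus $\tau_v\le d_v\sqrt{\rho_2(\mathcal S)}$, and averaging over $v$ gives $\rho_3(\mathcal S)\le\rho_2(\mathcal S)^{3/2}$. ∎

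## The Lovász Extension

Let $\mathcal G$ now be any graph, with triangle set $\Delta$ and triangle weights $w_t>0$. Put $F(\mathcal S):=-\sum_{t\in\Delta,\,t\subseteq\mathcal S}w_t$. Following (Konar and Sidiropoulos 2022), define $f_L(\mathbf x):=\max_{\mathbf g\in\mathcal B_F}\mathbf g^T\mathbf x$, where

$$\mathcal B_F:=\{\mathbf g\in\mathbb R^n:\ \mathbf g^T\mathbf 1_{\mathcal V}=F(\mathcal V),\ \ \mathbf g^T\mathbf 1_{\mathcal S}\le F(\mathcal S)\ \ \forall\,\mathcal S\subseteq\mathcal V\}.$$

They evaluate $f_L$ by proving submodularity, decomposing $\mathcal B_F$ as a Minkowski sum, and identifying each summand. All three steps can be skipped. We claim no novelty for the technique, which is the classical level-set argument (Lovász 1983; Bach 2013). The formula itself is an instance of the known Möbius expansion of the extension (see Cardin et al. 2010).

**Theorem 2.** *For all $\mathbf x\in[0,1]^n$, we have $f_L(\mathbf x)=-\sum_{t\in\Delta}w_t\min_{v\in t}x_v$.*

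*Proof.* Let $\mathcal S:=\{v:x_v>\theta\}$, with $\theta$ uniform in $[0,1]$. Then $\mathbb E[\mathbf 1_{\mathcal S}]=\mathbf x$ and $\Pr[t\subseteq\mathcal S]=\min_{v\in t}x_v$. So every $\mathbf g\in\mathcal B_F$ satisfies

$$\mathbf g^T\mathbf x=\mathbb E[\mathbf g^T\mathbf 1_{\mathcal S}]\le\mathbb E[F(\mathcal S)]=-\sum_{t\in\Delta}w_t\min_{v\in t}x_v.$$

Equality holds for $\mathbf g:=-\sum_tw_t\mathbf e_{v(t)}$, where $v(t)$ minimizes $x_v$ over $v\in t$. This vector lies in $\mathcal B_F$, because its entries sum to $F(\mathcal V)$ and every set containing $t$ contains $v(t)$. ∎

## Conclusions

Given the PCP theorem, the inapproximability of TDkS and DkS follows from a maximal packing of conflicts and one random star. The argument yields the theorem of Konar and Sidiropoulos as stated, applies equally under Almost-ETH, and can be refined to match the earlier density bound. The formula behind their relaxation needs only a random threshold and one explicit point of the base polytope.

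## References

Alon, N.; and Frankl, P. 1985. The maximum number of disjoint pairs in a family of subsets. *Graphs and Combinatorics*, 1: 13–21.

Anthropic. 2026. A $2^{o(n)}$ time algorithm for 3-SAT. Preprint, Hexagon:2610.00577.

Bach, F. 2013. Learning with submodular functions: A convex optimization perspective. *Foundations and Trends in Machine Learning*, 6(2–3): 145–373.

Braverman, M.; Ko, Y. K.; Rubinstein, A.; and Weinstein, O. 2017. ETH hardness for densest-k-subgraph with perfect completeness. In *Proceedings of SODA*. arXiv:1504.08352.

Cardin, M.; Couceiro, M.; Giove, S.; and Marichal, J.-L. 2010. Axiomatizations of signed discrete Choquet integrals. arXiv:1007.0711.

Dinur, I. 2007. The PCP theorem by gap amplification. *Journal of the ACM*, 54(3): Article 12.

Impagliazzo, R.; Paturi, R.; and Zane, F. 2001. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4): 512–530.

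Keevash, P. 2008. Shadows and intersections: Stability and new proofs. *Advances in Mathematics*, 218. arXiv:0806.2023.

Konar, A.; and Sidiropoulos, N. D. 2022. The triangle-densest-k-subgraph problem: Hardness, Lovász extension, and application to document summarization. In *Proceedings of AAAI*, 36(4). doi:10.1609/aaai.v36i4.20325.

Lovász, L. 1983. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, 235–257. Springer.

Manurangsi, P. 2017. Almost-polynomial ratio ETH-hardness of approximating densest k-subgraph. In *Proceedings of STOC*, 954–961.

Manurangsi, P. 2026. Almost-polynomial ratio Almost-ETH-hardness of approximating densest k-subgraph. arXiv:1611.05991, revision of October 2026.

OpenAI. 2026. The Exponential Time Hypothesis is false. Preprint, github.com/openai/math.

Popa, A. 2026. Entropy-weighted soundness for multi-answer birthday graphs. arXiv:2611.04457.

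Rivin, I. 2002. Counting cycles and finite dimensional $L^p$ norms. *Advances in Applied Mathematics*, 29. arXiv:math/0111106.
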